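# The worst-case robustness gap between gradient descent and adaptive gradient methods is linear in the number of relevant frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient methods can place weight on frequencies that are absent from the data, which makes the trained model sensitive to input perturbations. Ma, Pan and Farahmand (2023) quantified this effect for sign gradient descent (signGD) on a three-dimensional regression task. We analyze their model in every dimension $d$, with any number $2\le r<d$ of relevant low frequencies. With a constant learning rate $\eta$, signGD always ends in a cycle of period at most two, within $O(\eta)$ of a uniquely determined interpolant. Adam and RMSProp approach the same interpolant when they are run with small steps to a small training tolerance. For spectra comparable to $1/f^\alpha$ with $0\le\alpha\le2$, we prove that the largest ratio between the adversarial risk of this interpolant and that of gradient descent (GD) is of order exactly $r$. One irrelevant frequency suffices. In three dimensions, by contrast, we compute the ratio exactly and find that it never exceeds $9/7$. We also obtain sharp orders for images and for $\ell_\infty$ perturbations.

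## 1 Introduction

When a training objective has many minimizers, the optimizer chooses among them, and its choice can determine the robustness of the model. Ma, Pan and Farahmand (2023) observed that networks trained with Adam or RMSProp are less robust than equally accurate networks trained with stochastic gradient descent. They traced the difference to irrelevant frequencies, whose weights the objective does not constrain.

Their main theoretical result concerns least squares in dimension three, with frequency variances $(\lambda_0,\lambda_1,0)$. Let $\gamma=\lambda_1/\lambda_0<1/3$, and let $\tilde w_0^*,\tilde w_1^*$ be the frequency coefficients of the target. For small initialization and learning rate, they show that the ratio of the adversarial risks of signGD and GD is approximately
$$
1+C_3\frac{\tilde w_0^{*2}}{\tilde w_0^{*2}+\tilde w_1^{*2}}
\qquad\text{or}\qquad
1+C_4\frac{\tilde w_1^{*2}}{\tilde w_0^{*2}+\tilde w_1^{*2}},\tag{1}
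$$
depending on the initial gradient. Here $\frac12\le C_3\le2$ and $\frac34\gamma^2\le C_4\le3\gamma^2$. Their proof enumerates the sign patterns of a three-dimensional vector. It leaves open whether the iterates settle down in higher dimensions, and how large the ratio can become there.

### 1.1 The Robustness Difference beyond Three Dimensions

A small example shows that dimension matters. Let $d$ be odd, and give every frequency unit variance except the highest, which is absent. There is a target supported on two coordinates whose ratio is
$$
1+\frac d2\cdot\frac{(1-a)^2}{(1+a)^2(1+a^2)},\qquad a=\sin\frac{\pi}{2d}.\tag{2}
$$
This equals $17/15$ for $d=3$, but it is asymptotic to $d/2$. While signGD fits the two coordinates, it also moves most of the others at a comparable speed, in a pattern that the data cannot detect. We derive (2) in Appendix D.1. Our main theorem shows that this order of growth persists, and cannot be exceeded, for a class of spectra that includes the $1/f^2$ law of natural images.

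### 1.2 Contributions

- We determine the asymptotic signGD solution up to $O(\eta)$ for every dimension, low-pass spectrum, target and initialization. We also prove that the iterates become exactly 2-periodic (Sec. 3.2.2).
- We show that Adam and RMSProp approach the same solution in the small-step limit, so the comparison with GD applies to these algorithms as well (Sec. 3.2.3).
- As our main result, we prove matching upper and lower bounds of order $r$ on the worst-case ratio for spectra comparable to $1/f^\alpha$, $0\le\alpha\le2$. The constants do not depend on the number of irrelevant frequencies (Sec. 3.3).
- We replace (1) by an exact formula that holds for all $\gamma>0$ (Sec. 3.4).
- We extend the main result to images. For flat and $1/f^2$ spectra, we show that the order becomes $r^2$ under $\ell_\infty$ perturbations (Sec. 4).

## 2 Background

This section introduces the algorithms, the related work on robustness, and the frequency basis.

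### 2.1 Adaptive Gradient Algorithms and the Sign Flow

Let $g_n$ be the *negative* gradient at the iterate $w_n$. GD takes the step $\eta g_n$. SignGD takes the step $\eta\operatorname{sign}(g_n)$, with $\operatorname{sign}(0)=0$. We consider Adam (Kingma and Ba, 2015) without bias correction, as Ma, Pan and Farahmand do:
$$
m_n=\beta_1m_{n-1}+(1-\beta_1)g_n,\qquad
v_n=\beta_2v_{n-1}+(1-\beta_2)g_n^2,\qquad
w_{n+1}=w_n+\frac{\eta\, m_n}{\sqrt{v_n}+\xi}.\tag{3}
$$
Operations are coordinate-wise, $m_{-1}=v_{-1}=0$, and $\xi>0$. RMSProp is the case $\beta_1=0$.

Ma, Wu and E (2021) identified the sign gradient flow as a small-step limit of these methods and proved its finite-time convergence. Leplat et al. (2025) study its set-valued form. This form uses $\operatorname{Sign}(g)$, the set of $s\in[-1,1]^d$ with $s_j=\operatorname{sign}(g_j)$ whenever $g_j\ne0$. For least squares, the residual follows the gradient flow of a one-homogeneous function. Bungert et al. (2021) and Bungert and Burger (2020) study extinction times and self-similar solutions of such flows, and we take the construction of self-similar solutions from that theory.

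### 2.2 Optimizers and Robustness

Wilson et al. (2017) constructed a regression task on which adaptive methods generalize worse than GD, and Khoury (2019) constructed a task on which they are less robust. Faghri et al. (2021) and Tsilivis et al. (2024) relate robustness in classification to the margin that an optimizer maximizes. The analogous description fails for the squared loss, where steepest descent need not find the interpolant of least norm (Gunasekar et al., 2018).

More recently, Kim, Song and Yun (2026) derived scaling laws for the standard risk of signSGD. Ding et al. (2026) showed that adaptive steps amplify the mean of a convolution kernel. To our knowledge, (1) is the sharpest earlier result on the adversarial risk in the irrelevant-frequency model.

### 2.3 The Discrete Cosine Basis

For $0\le j<d$, put $\theta_j=\pi(j+\frac12)/d$. The orthonormal basis of the discrete cosine transform (DCT) is
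$$
(\phi_0)_j=d^{-1/2},\qquad (\phi_k)_j=\sqrt{2/d}\,\cos k\theta_j\quad(1\le k<d).
$$
We write $\tilde v_k=\langle v,\phi_k\rangle$. The Euclidean norm is $\|\cdot\|$, and the coordinate vectors are $e_j$. Fix $2\le r\le d-1$ and let $V=\operatorname{span}(\phi_0,\dots,\phi_{r-1})$. Let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$.

The elements of $V$ are the polynomials of degree less than $r$, evaluated at the distinct points $\cos\theta_j$. Polynomial interpolation therefore gives the following property.

**(H)** An element of $V$ is determined by any $r$ of its coordinates. Moreover, $P$ is injective on the vectors supported in any given set of at most $r$ coordinates.

## 3 Linear Regression Analysis in Any Dimension

We first identify the solution that each algorithm selects and then compare the adversarial risks. The proofs are in the appendices.

### 3.1 Problem Setup

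The input is $X\sim\mathcal N(0,\Sigma)$, where
$$
\Sigma=\sum_{k<r}\lambda_k\phi_k\phi_k^\top,\qquad\lambda_k>0.
$$
The label is $Y=\langle X,w^*\rangle$, and we may take $w^*\in V$. With $\|v\|_\Sigma^2=\langle v,\Sigma v\rangle$, the standard risk is $\mathcal R_{\rm s}(w)=\frac12\|w-w^*\|_\Sigma^2$. All algorithms use its exact gradient. The adversarial risk at radius $\epsilon>0$ is
$$
\mathcal R_{\rm a}(w)=\mathbb E\max_{\|\Delta\|\le\epsilon}\tfrac12\big(\langle X+\Delta,w\rangle-Y\big)^2
=\mathcal R_{\rm s}(w)+2\epsilon\sqrt{\mathcal R_{\rm s}(w)/\pi}\,\|w\|+\tfrac{\epsilon^2}{2}\|w\|^2.\tag{4}
$$
Indeed, the maximum equals $\frac12(|\langle X,w-w^*\rangle|+\epsilon\|w\|)^2$. For $\ell_\infty$ perturbations, $\|w\|_1$ replaces $\|w\|$.

### 3.2 Analysis of the Learning Dynamics

#### 3.2.1 GD Dynamics

Every gradient lies in $V$. For $0<\eta<1/\max_k\lambda_k$, GD therefore converges to $w^*+Qw_0$.

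#### 3.2.2 SignGD Dynamics

The sign flow is
$$
\dot w(t)=s(t)\in\operatorname{Sign}(g(t)),\qquad g=\Sigma x,\qquad x=w^*-Pw,\qquad w(0)=w_0.\tag{5}
$$
We show in Lemma B.1 that the residual $x(t)$ first reaches zero at a finite time $T(x_0)$, where $x_0=x(0)$. Up to that time the solution is unique and piecewise linear. Define its total displacement by
$$
W(x_0)=\int_0^{T(x_0)}s(t)\,dt.
$$
Then $PW(x_0)=x_0$, and $QW(x_0)$ is the weight acquired at the irrelevant frequencies.

After time $T(x_0)$, the inclusion (5) allows the weights to drift forever in $\ker\Sigma$. The next theorem shows that the discrete algorithm never does so.

**Theorem 3.1.** *The map $W$ is Lipschitz and positively homogeneous. There is a constant $C$, depending only on $\Sigma$, such that for all $w^*$, $w_0$ and $\eta>0$ the signGD iterates satisfy*
$$
w_{n+2}=w_n,\qquad\|w_n-w_0-W(x_0)\|\le C\eta\qquad\text{for all }n\ge T(x_0)/\eta+C.
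$$
*In particular, their standard risk is eventually $O(\eta^2)$.*

#### 3.2.3 Adam and RMSProp Dynamics

The flow can keep some gradient coordinates at zero for a positive amount of time. At those coordinates, an Adam step need not resemble a sign step. The limit is nevertheless the same.

**Theorem 3.2.** *Fix $0\le\beta_1\le\beta_2<1$ and $0<\delta<\mathcal R_{\rm s}(w_0)$. Stop (3) at the first iterate with standard risk at most $\delta$. Let $\eta,\xi\to0$ with $\eta\log(1/\xi)\to0$. Then the stopped iterate eventually exists, and it converges to a point within $C\sqrt\delta$ of $w_0+W(x_0)$. The constant $C$ depends only on $\Sigma$.*

### 3.3 The Size of the Robustness Difference

Take $w_0=0$ and $w^*\ne0$. By (4) and Theorem 3.1, the ratio of the final adversarial risks of signGD and GD converges, as $\eta\to0$, to
$$
\rho(w^*)=\frac{\|W(w^*)\|^2}{\|w^*\|^2}=1+\frac{\|QW(w^*)\|^2}{\|w^*\|^2}.
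$$
Theorem 3.2 gives the same ratio for Adam and RMSProp as $\delta\to0$. Since $W$ is Lipschitz, it is also the limit for nonzero initializations as $\|w_0\|/\|w^*\|\to0$.

We model the decay of the spectrum by
$$
\kappa^{-1}(k+1)^{-\alpha}\le\lambda_k\le\kappa(k+1)^{-\alpha}\qquad(0\le k<r).\tag{6}
$$
No monotonicity or smoothness is assumed. Multiplying $\Sigma$ by a positive scalar does not change $\rho$.

**Theorem 3.3 (Main result).** *Assume (6) with $0\le\alpha\le2$. There are constants $c,C>0$, depending only on $\alpha$ and $\kappa$, such that for all $d$ and all $2\le r\le d-1$,*
$$
c\,r\ \le\ \max_{w^*\in V\setminus\{0\}}\rho(w^*)\ \le\ C\,r.
$$
*The inequality $\rho\ge cr$ holds on a nonempty open cone of targets. For $\alpha>2$ the lower bound still holds, and the upper bound holds with $Cr^{\alpha-1}$ in place of $Cr$.*

For the lower bound, we find targets along which the flow is a straight line and the weights move at nearly the largest possible order of speed. For the upper bound, we show that the flow decreases a whole family of high-frequency energies. This limits the training time, and hence the distance that any weight can travel.

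A strict gap also holds for a large class of targets without assumption (6).

**Proposition 3.4.** *For any positive $\lambda_0,\dots,\lambda_{r-1}$, we have $\rho(w^*)>1$ for almost every $w^*\in V$ such that $\operatorname{sign}(\Sigma w^*)\notin V$. If $d\ge2r-1$, this covers almost every target whose initial gradient has entries of both signs.*

### 3.4 Comparison with the Three-Dimensional Result

**Proposition 3.5.** *For $d=3$, $r=2$ and every $\gamma=\lambda_1/\lambda_0>0$,*
$$
\rho(w^*)=1+\frac{\min\{2\tilde w_0^{*2},\ 3\gamma^2\tilde w_1^{*2},\ \tilde w_1^{*2}/3\}}{\tilde w_0^{*2}+\tilde w_1^{*2}}\le\frac97.
$$

Thus the constants in (1) are $C_3=2$ and $C_4=3\gamma^2$. In the experiment of Ma, Pan and Farahmand, $\gamma=1/4$ and $(\tilde w_0^*,\tilde w_1^*)=(5,10)$. Their analysis gives the interval $[1.04,1.15]$, and they measure $1.146$. Proposition 3.5 gives the limiting value $1.15$.

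## 4 Connecting the Analysis to $\ell_\infty$ Perturbations and Images

The experiments that motivate the model also involve $\ell_\infty$ attacks and two-dimensional inputs. For $\ell_\infty$ attacks, the limiting ratio is $\rho_\infty(w^*)=\|W(w^*)\|_1^2/\|w^*\|_1^2$.

**Corollary 4.1.** *Let $2\le r\le d/2$, and let the spectrum be either $\lambda_k=1$ or $\lambda_k=1/(1+k^2)$. Then $cr^2\le\max_{w^*}\rho_\infty(w^*)\le Cr^2$, with absolute constants $c,C>0$.*

For $d\times d$ images, let $\Sigma$ have eigenvalue $\lambda_{kl}$ on $\phi_k\otimes\phi_l$ for $k,l<r$, and eigenvalue zero on the other basis images. There are now $r^2$ relevant frequencies.

**Corollary 4.2.** *Let $2\le r\le d/2$ and $0\le\alpha\le2$, and suppose that $\kappa^{-1}\le\lambda_{kl}(1+\max\{k,l\})^\alpha\le\kappa$. Started at zero, signGD becomes 2-periodic with standard risk $O(\eta^2)$. Consider the ratio of its adversarial risk, at either point of the cycle, to that of GD. As $\eta\to0$, its upper limit is at most $Cr^2$ for every nonzero target, and its lower limit is at least $cr^2$ for some target. The constants $c,C>0$ depend only on $\alpha$ and $\kappa$.*

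## 5 Conclusions

We identified the solution that signGD, Adam and RMSProp select in the low-pass regression model in every dimension. For spectra that decay as a power law with exponent at most two, its adversarial risk can exceed that of GD by a factor proportional to the number of relevant frequencies, and by no more.

The analysis has several limitations. First, the lower bound concerns worst-case targets, and we do not determine the size of the ratio for a random target. Second, the bounds do not match for $\alpha>2$. Third, the required learning rate depends on $\Sigma$, and Theorem 3.2 does not describe Adam after the stopping time. Finally, the model is linear and the gradients are exact. Minibatch noise and nonlinear networks remain to be studied.

## References

- H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.
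- L. Bungert and M. Burger. Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type. *J. Evol. Equ.*, 2020. arXiv:1906.09856.
- L. Bungert, M. Burger, A. Chambolle and M. Novaga. Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals. *Analysis & PDE*, 2021. arXiv:1901.06979.
- T. Ding, J. Jiang, J. Zhou, Y. Ma, Z. Zhu and L. Liang. Why adaptive optimizers struggle with large convolution kernels. arXiv:2611.29232, 2026.
- F. Faghri, S. Gowal, C. Vasconcelos, D. J. Fleet, F. Pedregosa and N. Le Roux. Bridging the gap between adversarial robustness and optimization bias. arXiv:2102.08868, 2021.
- E. Goles, F. Fogelman-Soulié and D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Appl. Math.*, 1985.
- S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.
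- T. Kato. Schrödinger operators with singular potentials. *Israel J. Math.*, 1972.
- M. Khoury. Adaptive versus standard descent methods and robustness against adversarial examples. arXiv:1911.03784, 2019.
- J. Kim, D. Song and C. Yun. Scaling laws of signSGD in linear regression: when does it outperform SGD? arXiv:2603.02069, 2026.
- D. P. Kingma and J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.
- V. Leplat, S. Mayorga, R. Hildebrand and A. Gasnikov. Norm-constrained flows and sign-based optimization: theory and algorithms. arXiv:2508.18510, 2025.
- A. Ma, Y. Pan and A.-m. Farahmand. Understanding the robustness difference between stochastic gradient descent and adaptive gradient methods. *TMLR*, 2023. arXiv:2308.06703.
- C. Ma, L. Wu and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. *MSML*, 2021.
- J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 1958.
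- A. Sharifnassab, J. N. Tsitsiklis and S. J. Golestani. Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. *IEEE Trans. Automat. Control*, 2020. arXiv:1807.08139.
- N. Tsilivis, N. Frank, N. Srebro and J. Kempe. The price of implicit bias in adversarially robust generalization. arXiv:2406.04981, 2024.
- A. C. Wilson, R. Roelofs, M. Stern, N. Srebro and B. Recht. The marginal value of adaptive gradient methods in machine learning. *NeurIPS*, 2017.
- S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. *ICML*, 2024.

## A Summary of the Supplementary Material

Appendix B proves Theorems 3.1 and 3.2. Appendix C proves Theorem 3.3. Appendix D derives (2) and proves the remaining statements.

We use two published results. In both, $J$ is a maximum of finitely many affine functions on a finite-dimensional Euclidean space.

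**Fact 1** (Brezis, 1973, Theorem 3.1). The inclusion $\dot x\in-\partial J(x)$ has a unique absolutely continuous solution on $[0,\infty)$ from each initial point. The distance between two solutions is nonincreasing. The right derivative exists everywhere, is right-continuous, and equals minus the element of least norm in $\partial J(x(t))$.

**Fact 2** (Sharifnassab, Tsitsiklis and Golestani, 2020, Theorem 1). There is a constant $C_J$ with the following property. Let $x$ be a solution as in Fact 1. Let $y$ and $U$ be right-continuous, with $U(0)=0$ and
$$
y(t)=x(0)-\int_0^t\zeta(\tau)\,d\tau+U(t)
$$
for a measurable $\zeta$ satisfying $\zeta(t)\in\partial J(y(t))$. Then $\|y(t)-x(t)\|\le C_J\sup_{\tau\le t}\|U(\tau)\|$ for all $t\ge0$.

## B Understanding the Learning Dynamics

In this appendix, constants $C$ depend only on $\Sigma$ and may change from line to line.

### B.1 Dynamics of the Sign Flow

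Give $V$ the inner product $\langle x,y\rangle_\Sigma=\langle x,\Sigma y\rangle$, and set
$$
J(x)=\|\Sigma x\|_1=\max_{s\in\{\pm1\}^d}\langle Ps,x\rangle_\Sigma.
$$
Then $\partial J(x)=P\operatorname{Sign}(\Sigma x)$. The residual in (5) therefore satisfies $\dot x\in-\partial J(x)$.

**Lemma B.1.** *The residual is unique, has at most $3^d$ affine pieces, and reaches zero at a time $T(x_0)\le C\|x_0\|_\Sigma$. On $[0,T(x_0)]$, the inclusion (5) has a unique solution, and this solution is piecewise linear.*

*Proof.* Fact 1 gives the residual. The set $\partial J(x)$ depends only on $\operatorname{sign}(\Sigma x)$, so the right derivative takes at most $3^d$ values. By right-continuity, it is constant on an interval to the right of each time. Suppose it equals $-v$ on a maximal interval $[a,b)$ with $b<\infty$. The graph of $\partial J$ is closed, so $v\in\partial J(x(b))$. The element of least norm in this set is unique and differs from $v$, so its norm is strictly smaller. No velocity can recur, which bounds the number of pieces.

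Almost everywhere,
$$
\frac{d}{dt}\,\frac12\|x\|_\Sigma^2=-\langle g,s\rangle=-\|g\|_1.\tag{7}
$$
Since $J$ is a norm on $V$, we have $\|g\|_1\ge\|x\|_\Sigma/C$. This gives the bound on $T$, and the residual stays at zero afterwards.

Both $\dot x$ and $\operatorname{sign}(g)$ are piecewise constant. We can thus choose a piecewise constant $s\in\operatorname{Sign}(g)$ with $Ps=-\dot x$, which gives a solution of (5). For $t<T$, the vector $g(t)$ has fewer than $r$ zeros by (H). Two choices of $s(t)$ agree away from these zeros and have the same projection, so they coincide by (H). ∎

The next lemma turns control of the relevant frequencies into control of all frequencies.

**Lemma B.2.** *Let $s,g$ be as in (5) on $[0,T]$, where $T=T(x_0)$. Let $s':[0,T]\to[-1,1]^d$ be measurable, and let $\delta>0$. Suppose that*

1. *$s'_j(t)=s_j(t)$ whenever $|g_j(t)|>\delta$;*
2. *$\|P\int_0^t(s'-s)\|\le\delta$ for all $t\le T$.*

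*Then $\|\int_0^T(s'-s)\|\le C\delta$.*

*Proof.* By Lemma B.1, we can divide $[0,T]$ into at most $3^d(2d+1)$ intervals on whose interiors the set $Z=\{j:|g_j|\le\delta\}$ is constant. Let $v$ be the integral of $s'-s$ over one such interval.

If $|Z|<r$, then $v$ is supported in $Z$ and $\|Pv\|\le2\delta$. Hence $\|v\|\le C\delta$ by (H). If $|Z|\ge r$, then (H) gives $\|g\|\le C\delta$ throughout the interval. By Lemma B.1, the flow then terminates within time $C\delta$. The interval has length at most $C\delta$, so again $\|v\|\le C\delta$. Summing over the intervals proves the lemma. ∎

### B.2 Periodicity of SignGD

The following lemma holds for every positive semidefinite $\Sigma$, with $V$ its range. Its energy is modeled on the one used for symmetric threshold networks (Goles, Fogelman-Soulié and Pellegrin, 1985). Our state space is infinite, so a decreasing energy alone does not give periodicity.

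**Lemma B.3.** *For each $R$ there is an integer $N=N(\Sigma,R)$ with the following property. Suppose that $x_n\in V$ satisfy $x_{n+1}=x_n-Ps_n$, where $s_n=\operatorname{sign}(\Sigma x_n)$, and that $\|x_n\|_\Sigma\le R$ for all $n\ge0$. Then $s_n=-s_{n-1}$ for some $1\le n\le N$.*

*Proof.* Put $g_n=\Sigma x_n$, $u_n=s_n+s_{n-1}$ and $E_n=\langle x_n,x_{n-1}\rangle_\Sigma$. When $g_{n,j}\ne0$, the product $s_{n,j}u_{n,j}$ lies in $\{0,1,2\}$. Therefore
$$
E_n-E_{n+1}=\langle g_n,u_n\rangle\ge\sum_{j:\,u_{n,j}\ne0}|g_{n,j}|.\tag{8}
$$
These decrements sum to at most $2R^2$.

**A limiting sequence.** Suppose the lemma fails. For every $\ell$, some admissible orbit has $u_n\ne0$ for $1\le n\le\ell^2$. In some block of $\ell$ consecutive steps, the decrements sum to at most $2R^2/\ell$. Shift this block to the times $1,\dots,\ell$, and mark the resulting orbit with a superscript $\ell$.

Pass to a subsequence along which $g_0^\ell$ converges and each $s_n^\ell$ is eventually constant. From now on, $g_n,s_n,u_n$ denote the limits. Put $h^\ell=g_0^\ell-g_0\in V$. For each fixed $n$ and all large $\ell$, we have $g_n^\ell=g_n+h^\ell$. Every $u_n$ is nonzero, and (8) gives
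$$
u_{n,j}\ne0\quad\Longrightarrow\quad g_{n,j}=0.\tag{9}
$$

Let $\mathcal I$ be the nonempty set of indices $j$ with $u_{n,j}\ne0$ infinitely often. Choose $a$ such that $u_n$ is supported in $\mathcal I$ for all $n\ge a$, and put $U_b=\sum_{n=a}^bu_n$. Since $\Sigma u_n=g_{n-1}-g_{n+1}$, the vectors $\Sigma U_b$ are bounded. Let $U_b'$ be the component of $U_b$ in $\mathbb R^{\mathcal I}$ orthogonal to $\ker\Sigma\cap\mathbb R^{\mathcal I}$. Then $\|U'_b\|_\infty\le H$ for some $H\ge1$ independent of $b$.

**The contradiction.** Choose $b$ so that each $j\in\mathcal I$ has $u_{n,j}\ne0$ at least $H+1$ times in $[a,b]$. Then take $\ell$ so large that $s_n^\ell=s_n$ for all $n\le b$. By (8), (9) and $h^\ell\perp\ker\Sigma$,
$$
(H+1)\sum_{j\in\mathcal I}|h_j^\ell|
\le\sum_{n=a}^b\langle g_n^\ell,u_n\rangle
=\langle h^\ell,U_b\rangle=\langle h^\ell,U_b'\rangle
\le H\sum_{j\in\mathcal I}|h_j^\ell|.
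$$
Thus $h^\ell$ vanishes on $\mathcal I$. For $n\in[a,b]$, the condition $u_{n,j}\ne0$ now forces $g^\ell_{n,j}=0$, and hence $s_{n,j}=0$.

Fix $j\in\mathcal I$, and take two successive times $n<n'$ in $[a,b]$ at which this condition holds. Then $s_{n,j}=s_{n',j}=0$. At every time strictly between them, the $j$th sign is the negative of the previous one. So $s_{n'-1,j}=0$ as well, and $u_{n',j}=0$. This is a contradiction. ∎

### B.3 Proof of Theorem 3.1

Rescaling time and space in (5) shows that $W$ is positively homogeneous. For Lipschitz continuity, take two flows with $T(x_0)\le T(x_0')$. By Fact 1, their residuals stay within $\|x_0-x_0'\|_\Sigma$ of each other. Lemma B.2 therefore applies on $[0,T(x_0)]$ with $\delta=C\|x_0-x_0'\|$. By Lemma B.1, the second flow terminates within a further time $C\|x_0-x_0'\|$. Hence $\|W(x_0)-W(x_0')\|\le C\|x_0-x_0'\|$.

Now let $x_n=w^*-Pw_n$ and $s_n=\operatorname{sign}(\Sigma x_n)$ come from signGD. For $n\eta\le t<(n+1)\eta$, set
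$$
y(t)=x_n,\qquad s'(t)=s_n,\qquad\zeta(t)=Ps_n,\qquad U(t)=(t-n\eta)Ps_n.
$$
Fact 2 gives
$$
\|x_{\lfloor t/\eta\rfloor}-x(t)\|_\Sigma\le C\eta\qquad(t\ge0).\tag{10}
$$
Both hypotheses of Lemma B.2 follow, with $\delta=C\eta$. For $n_1=\lceil T(x_0)/\eta\rceil$ we obtain $\|w_{n_1}-w_0-W(x_0)\|\le C\eta$.

By (10), $\|x_n/\eta\|_\Sigma\le C$ for all $n\ge n_1$. Lemma B.3 then gives an $n\le n_1+C$ with $s_n=-s_{n-1}$, that is, $w_{n+1}=w_{n-1}$. The iteration is deterministic, so it is 2-periodic from then on. The boundedly many intervening steps move the weights by at most $C\eta$. ∎

### B.4 Proof of Theorem 3.2

We first bound the average step, adapting an argument of Xie and Li (2024). Fix one coordinate and omit its index. Put $z_n=m_n/(\sqrt{v_n}+\xi)$, and set $g_n=v_n=0$ for $n<0$. Cauchy–Schwarz and the identity $(1-\beta_2)g_n^2=v_n-\beta_2v_{n-1}$ give
$$
m_n^2\le(1-\beta_1)\sum_{i\ge0}\beta_1^ig_{n-i}^2
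=v_n+c_\beta\sum_{i\ge1}\beta_1^{i-1}(v_n-v_{n-i}),\tag{11}
$$
where $c_\beta=(1-\beta_1)(\beta_2-\beta_1)/(1-\beta_2)\ge0$.

In particular, $z_n^2\le(1-\beta_1)/(1-\beta_2)$. Interpolate the iterates linearly, placing $w_n$ at time $n\eta$. These paths are uniformly Lipschitz on $[0,T]$, where $T=T(x_0)$. The gradients for $n\le T/\eta+1$ are bounded by some $G$ independent of $\eta$ and $\xi$.

Divide (11) by $v_n+\xi^2$ and use $1-1/y\le\log y$ to obtain
$$
z_n^2\le1+c_\beta\sum_{i\ge1}\beta_1^{i-1}\log\frac{v_n+\xi^2}{v_{n-i}+\xi^2}.
$$
The logarithms telescope in $n$. For $0\le a<b\le T/\eta+1$, this gives
$$
\sum_{n=a}^{b-1}z_n^2\le b-a+\frac{c_\beta}{(1-\beta_1)^2}\log(1+G^2/\xi^2).
$$
Since $\eta\log(1/\xi)\to0$, Cauchy–Schwarz shows that every coordinate of a uniform subsequential limit $w(t)$ is 1-Lipschitz.

Let $g(t)=\Sigma(w^*-w(t))$, and suppose that $t>0$ and $g_j(t)\ne0$. For $n=\lfloor t/\eta\rfloor$ and each fixed $i$, we have $g_{n-i,j}\to g_j(t)$. Dominated convergence gives $m_{n,j}\to g_j(t)$ and $v_{n,j}\to g_j(t)^2$. Hence $z_{n,j}\to\operatorname{sign}g_j(t)$. Integrating shows that $\dot w_j=\operatorname{sign}g_j$ wherever $g_j\ne0$.

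Every subsequential limit therefore solves (5). By Arzelà–Ascoli and Lemma B.1, the paths converge uniformly to the sign flow on $[0,T]$. By (7), the risk of this flow decreases strictly and equals $\delta$ at a unique time $t_\delta<T$. The rescaled stopping times converge to $t_\delta$, so the stopped iterates converge to $w(t_\delta)$. Finally, Lemma B.1 gives $T-t_\delta\le C\sqrt\delta$. ∎

## C Proof of Theorem 3.3

From here on, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\kappa$. By Theorem 3.1, $\rho$ is continuous and invariant under positive scaling. Its maximum is thus attained. A lower bound on the maximum also extends to an open cone after the constant is halved.

### C.1 The Upper Bound

Normalize $\|x_0\|=\|w^*\|=1$, and put $\bar\alpha=\min\{\alpha,2\}$. We combine a discrete form of Kato's inequality (Kato, 1972) with the frequency splitting of Nash (1958).

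**Lemma C.1.** *For every $t\ge0$ and every integer $L\ge1$,*
$$
\sum_{L\le k<r}\lambda_k\tilde x_k(t)^2\le10\kappa L^{-\bar\alpha}.
$$

*Proof.* Define $(Sv)_j=(v_{j-1}+v_{j+1})/2$, with $v_{-1}=v_0$ and $v_d=v_{d-1}$. The matrix $S$ is doubly stochastic, and $S\phi_k=\cos(\pi k/d)\phi_k$. Hence
$$
G_L=\exp\big(-(d/L)^2(I-S)\big)
$$
is also doubly stochastic, so it does not increase the $\ell_1$ norm. It commutes with $\Sigma$ and $P$.

Let $a_k\in(0,1]$ be the eigenvalue of $G_L$ on $\phi_k$. From $2k^2/d^2\le1-\cos(\pi k/d)\le5k^2/d^2$ we get
$$
1-a_k\ge\tfrac12\quad(k\ge L),\qquad
1-a_k\le\min\{1,5k^2/L^2\}\le5\Big(\frac{k+1}{L}\Big)^{\bar\alpha}\quad(k\ge0).\tag{12}
$$

Consider the energy
$$
F(t)=\langle x,(I-G_L)\Sigma x\rangle=\sum_{k<r}(1-a_k)\lambda_k\tilde x_k^2.
$$
Since $\dot x=-Ps$ and $(I-G_L)g\in V$,
$$
\dot F=-2\langle s,g-G_Lg\rangle\le-2\big(\|g\|_1-\|G_Lg\|_1\big)\le0.
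$$
By (6) and (12), $F(0)\le5\kappa L^{-\bar\alpha}$. By (12), the sum in the statement is at most $2F(t)$. ∎

For the low frequencies, use $\tilde g_k=\lambda_k\tilde x_k$ and $|\tilde g_k|\le\sqrt{2/d}\,\|g\|_1$. These give
$$
\sum_{k<\min\{L,r\}}\lambda_k\tilde x_k^2\le\frac{2\kappa}{d}L^{\alpha+1}\|g\|_1^2.\tag{13}
$$

Let $y(t)=\|x(t)\|_\Sigma$, and let $L_*$ be the power of two with $r\le L_*<2r$. For the powers of two $1\le L<L_*$, put $y_L=\sqrt{20\kappa}\,L^{-\bar\alpha/2}$. Put $y_{L_*}=0$. Initially, $y(0)\le\sqrt\kappa\le y_1$.

Whenever $y>y_L$, the left side of (13) is at least $y^2/2$. For $L<L_*$ this follows from Lemma C.1, and for $L=L_*$ the left side equals $y^2$. Equation (7) then gives
$$
-\dot y=\frac{\|g\|_1}{y}\ge\sqrt{\frac{d}{4\kappa L^{\alpha+1}}}.
$$
The time spent with $y_L<y\le y_{L/2}$ is therefore at most
$$
y_{L/2}\sqrt{4\kappa L^{\alpha+1}/d}\le18\kappa\,d^{-1/2}L^{(1+\alpha-\bar\alpha)/2}.
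$$
Summing this geometric sequence over $L=2,4,\dots,L_*$ yields $T\le Cd^{-1/2}r^{(1+\alpha-\bar\alpha)/2}$. Each weight moves at speed at most one, so
$$
\rho(w^*)\le dT^2\le Cr^{1+\alpha-\bar\alpha}.
$$
This is the claimed upper bound in both ranges of $\alpha$.

### C.2 Straight Trajectories

Let $K=r^{-\alpha}\Sigma^+$, where $\Sigma^+$ is the pseudoinverse. Its eigenvalues $\mu_k$ on $V$ satisfy
$$
\kappa^{-1}\big((k+1)/r\big)^\alpha\le\mu_k\le\kappa.
$$

**Lemma C.2.** *Let $g$ be a local maximizer of $\langle g,Kg\rangle$ on $\{g\in V:\|g\|_1=1\}$, with value $M$. There is an $s\in\operatorname{Sign}(g)$ such that*
$$
Ps=Kg/M,\qquad\|Ps\|^2\le\kappa/M,\qquad W(Ps)=s.
$$
*In particular, $\rho(Ps)\ge M\|s\|^2/\kappa$.*

*Proof.* For $h\in V$ and small $\tau>0$, we have $\langle g+\tau h,K(g+\tau h)\rangle\le M\|g+\tau h\|_1^2$. Taking the right derivative at zero gives
$$
\langle h,Kg/M\rangle\le\max_{s\in\operatorname{Sign}(g)}\langle h,Ps\rangle.
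$$
By separation, $Kg/M$ belongs to the compact convex set $P\operatorname{Sign}(g)$. This gives $s$. The norm bound follows from $\|Kg\|^2\le\kappa M$.

The vector $\Sigma Ps$ is a positive multiple of $g$. For the target $Ps$, the path $w(t)=ts$ has residual $(1-t)Ps$, so it solves (5) on $[0,1]$. Hence $W(Ps)=s$. ∎

To estimate the global maximum, we test with the Fejér kernel
$$
f_j=1+2\sum_{k=1}^{r-1}(1-k/r)\cos k\theta_j\ge0.
$$
It satisfies $\|f\|_1=d$ and $\tilde f_k^2\ge d(1-k/r)^2$ for $k<r$. A global maximizer therefore has value
$$
M\ge\frac1{\kappa d}\sum_{k<r}\Big(\frac{k+1}r\Big)^\alpha\Big(1-\frac kr\Big)^2\ge\frac{cr}{d}.\tag{14}
$$

### C.3 The Lower Bound

By Lemma C.2, it suffices to find a local maximizer with $M\ge cr/d$ and $\|s\|^2\ge cd$. Let $q=d-r$. The irrelevant basis vectors can be written as
$$
(\phi_{d-l})_j=\sqrt{2/d}\,(-1)^j\sin l\theta_j\qquad(1\le l\le q).\tag{15}
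$$
We consider three cases. The constant $q_0$ is chosen in the second.

**Analysis of $r\le d/2$.** Take a global maximizer $g$. By (H), it has more than $d/2$ nonzero coordinates, and $|s_j|=1$ at each of them. Thus $\|s\|^2\ge d/2$.

**Analysis of $r>d/2$ and $q\ge q_0$.** Again take a global maximizer. By (14) and Lemma C.2, $\|Ps\|^2\le C_0$ for a constant $C_0$. By (15),
$$
(-1)^j(Qs)_j=p(\theta_j),\qquad p(\theta)=\sum_{l=1}^qp_l\sin l\theta,\qquad\|Qs\|^2=\frac d2\sum_lp_l^2.
$$

Since $Qg=0$, the nonzero sequence $(-1)^jg_j\sin\theta_j$ is orthogonal to every polynomial in $\cos\theta_j$ of degree less than $q$. It must change sign at least $q$ times. Otherwise, such a polynomial could match its sign at every nonzero entry, contradicting orthogonality. There are thus indices $j_0<\dots<j_q$ at which $(-1)^js_j$ alternates between $1$ and $-1$. It follows that
$$
\int_0^\pi|p'|\ge2q-2\sum_{i=0}^q|(Ps)_{j_i}|\ge2q-2\sqrt{(q+1)C_0}\ge q,
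$$
provided that $q\ge q_0:=8C_0$. On the other hand, Cauchy–Schwarz gives
$$
\int_0^\pi|p'|\le\Big(\frac{\pi^2}{2}\sum_ll^2p_l^2\Big)^{1/2}\le\frac{\pi q}{\sqrt d}\|Qs\|.
$$
Hence $\|s\|^2\ge d/\pi^2$.

**Analysis of $r>d/2$ and $q<q_0$.** Since $\rho\ge1$, we may assume that $d$ exceeds any fixed constant. We will find a local maximizer close to a coordinate vector. Put $b=16^{-\alpha}/(8\kappa)$.

*Step 1: there is an index $i\le C$ such that*
$$
K_{ii}\ge2b,\qquad|K_{ij}|\le K_{ii}-b\quad\text{for all }j\ne i.\tag{16}
$$

For distinct $i,j$, the vector $v=e_i\pm e_j$ has $\|v\|^2=2$ and $\tilde v_k^2\le8/d$. The frequencies with $k+1\le d/16$ or $k\ge r$ contribute at most $\frac12+8q/d\le1$ to $\|v\|^2$. All other frequencies have $\mu_k\ge8b$. Thus $\langle v,Kv\rangle\ge8b$ for both signs, which means that
$$
K_{ii}+K_{jj}-2|K_{ij}|\ge8b.\tag{17}
$$

With $\bar\mu=\operatorname{tr}K/d$, we have $K_{jj}-\bar\mu=d^{-1}\sum_{1\le k<r}\mu_k\cos2k\theta_j$. The vectors $(\exp(2\mathrm ik\theta_j))_j$, for $0\le k<d$, are orthogonal and have squared norm $d$. Hence $\sum_j(K_{jj}-\bar\mu)^2\le\kappa^2$. The set
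$$
\mathcal B=\{j:|K_{jj}-\bar\mu|>2b\}
$$
therefore has at most $\kappa^2/(4b^2)$ elements. Each column of $K$ has norm at most $\kappa$, so at most $\kappa^2/b^2$ of its entries exceed $b$ in absolute value.

We can thus choose $i\le C$ outside $\mathcal B$ such that $|K_{ij}|\le b$ for all $j\in\mathcal B$. For $j\notin\mathcal B\cup\{i\}$, we have $K_{jj}\le K_{ii}+4b$, and (17) gives $|K_{ij}|\le K_{ii}-2b$. Such a $j$ exists because $d$ is large, so $K_{ii}\ge2b$. This proves (16).

*Step 2: there is a local maximizer $g$ with $\|g-e_i\|_1\le C/d$.*

Put $a_0=b/(2b+\kappa)$. If $\|g\|_1=1$ and $g_i=1-a$ with $0\le a\le a_0$, then (16) gives
$$
\langle g,Kg\rangle\le(1-a)^2K_{ii}+2a(1-a)(K_{ii}-b)+\kappa a^2\le K_{ii}-ab.\tag{18}
$$
Since $i$ and $q$ are bounded, (15) gives
$$
\|Qe_i\|_1\le\sqrt d\,\|Qe_i\|=\Big(2\sum_{l=1}^q\sin^2l\theta_i\Big)^{1/2}\le C/d.
$$
The compact set $\{g\in V:\|g\|_1=1,\ g_i\ge1-a_0\}$ therefore contains $Pe_i/\|Pe_i\|_1$. The value of the quadratic form there is at least $K_{ii}-C/d$. By (18), a maximizer $g$ on this set has $a\le C/d<a_0$. It is a local maximizer in the sense of Lemma C.2, with $\|g-e_i\|_1=2a$ and
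$$
M\ge K_{ii}-C/d\ge b.
$$

*Step 3: the associated vector $s$ satisfies $\|s\|^2\ge cd$.*

By (H), $g$ has at least $q+1\ge2$ nonzero coordinates. So $|s_j|=1$ for some $j\ne i$. Using (16) and $2b\le K_{ii}\le\kappa$, for large $d$ we have
$$
|(Ps)_j|=\frac{|(Kg)_j|}{M}\le\frac{K_{ii}-b+C/d}{K_{ii}-C/d}\le1-\frac b{2\kappa}.
$$
Consequently,
$$
\frac{b}{2\kappa}\le|(Qs)_j|\le\|Qe_j\|\,\|Qs\|\le\sqrt{2q_0/d}\,\|Qs\|.
$$
This completes the last case and the proof of Theorem 3.3. ∎

## D Remaining Derivations

### D.1 Derivation of Equation (2)

Here $\Sigma=P$. Its kernel is spanned by the vector $\nu_j=(-1)^j\sin\theta_j$, which has $\|\nu\|^2=d/2$. Let $h=(d-1)/2$, so that $\nu_0=a$ and $|\nu_h|=1$. Set
$$
w^*=e_0-a\nu_he_h\in V,\qquad s=\frac{(1+a)w^*-(1-a)\nu}{1+a^2}.
$$
Then $s_0=1$, $s_h=-\nu_h$, and all other entries lie in $[-1,1]$. Thus $s\in\operatorname{Sign}(w^*)$. Since $Ps$ is a positive multiple of $w^*$, the flow has constant velocity $s$. Hence $\rho(w^*)=1+\|Qs\|^2/\|Ps\|^2$, which is (2).

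### D.2 Proof of Proposition 3.4

The open convex cones $O_s=\{x\in V:\operatorname{sign}(\Sigma x)=s\}$, for $s\in\{\pm1\}^d$, cover $V$ up to a null set. Fix a nonempty one with $Qs\ne0$. For $x\in O_s$ we have $\langle s,\Sigma x\rangle>0$, so $Ps\ne0$.

If $x$ and $x-\tau Ps$ both lie in $O_s$ with $\tau>0$, the segment between them is a trajectory of the residual. Hence
$$
QW(x)=\tau Qs+QW(x-\tau Ps).
$$
So the continuous map $QW$ has at most one zero in $O_s$ on each line parallel to $Ps$. By Fubini's theorem, its zero set in $O_s$ is null.

Finally, suppose that $s\in V\cap\{\pm1\}^d$, and write $s_j=p(\cos\theta_j)$ with $\deg p<r$. The polynomial $p^2-1$ has $d$ zeros and degree at most $2r-2$. If $d\ge2r-1$, it vanishes identically, so $s$ is constant. ∎

### D.3 Proof of Proposition 3.5

We use the variables $A=\lambda_0\tilde x_0/\sqrt3$ and $B=\lambda_1\tilde x_1/\sqrt2$ of Ma, Pan and Farahmand, in which $g=(A+B,A,A-B)$. By negating the target and reversing its coordinates if necessary, we may assume that the initial values $A_0,B_0$ are nonnegative. We exhibit a solution of (5), which is the only one by Lemma B.1.

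While $A>0$, the velocity has the form $s=(1,1,\sigma)$, and
$$
\dot A=-\frac{\lambda_0(2+\sigma)}3,\qquad
\dot B=-\frac{\lambda_1(1-\sigma)}2,\qquad
\dot{\tilde w}_2=\frac{\sigma-1}{\sqrt6}=\frac{2\dot B}{\sqrt6\,\lambda_1}.
$$
If $A>B$, then $\sigma=1$ and $B$ is constant. If $A<B$, then $\sigma=-1$ and $\dot B=3\gamma\dot A$. Once $A=0$, the velocity is $(1,0,-1)\in V$ until the flow terminates, so $\tilde w_2$ no longer changes.

**Analysis of $\gamma\le1/3$.** After reaching $A\le B$, the flow keeps $\sigma=-1$ until $A=0$. By that time, $B$ has decreased by $3\gamma\min\{A_0,B_0\}$.

**Analysis of $\gamma>1/3$.** If the flow meets the line $A=B$, it follows this line to the origin, with $\sigma=(3\gamma-4)/(3\gamma+2)\in(-1,1)$. It meets the line exactly when $B_0\le3\gamma A_0$. By the time $A=0$, the variable $B$ has therefore decreased by $\min\{3\gamma A_0,B_0\}$.

In both cases,
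$$
\|QW(w^*)\|=\frac{2\min\{3\gamma A_0,3\gamma B_0,B_0\}}{\sqrt6\,\lambda_1}
=\min\Big\{\sqrt2|\tilde w_0^*|,\ \sqrt3\gamma|\tilde w_1^*|,\ \frac{|\tilde w_1^*|}{\sqrt3}\Big\}.
$$
This proves the formula. It also gives $\|w^*\|^2\ge(\frac12+3)\|QW(w^*)\|^2$, so $\rho\le9/7$. ∎

### D.4 Proof of Corollary 4.1

Both spectra satisfy (6) with $\kappa=2$, for $\alpha=0$ and $\alpha=2$ respectively. Every $w^*\in V$ satisfies $\|w^*\|\le\sqrt{2r/d}\,\|w^*\|_1$. Theorem 3.3 therefore gives
$$
\|W(w^*)\|_1\le\sqrt d\,\|W(w^*)\|\le C\sqrt{dr}\,\|w^*\|\le Cr\|w^*\|_1.
$$

For the lower bound, take a global maximizer in Lemma C.2. By (H) and (14), $\|s\|_1\ge d/2$ and $\|Ps\|_1\le C(d/r)\|Kg\|_1$. It remains to show that $\|Kg\|_1\le C$. For the flat spectrum, $Kg=g$.

For the other spectrum, $\mu_k=r^{-2}+(k/r)^2$. Fix a smooth even function $\chi$, supported in $(-2,2)$, with $\chi(y)=y^2$ on $[-1,1]$. Extend $g$ by reflection to a $2d$-periodic sequence. Then $Kg-r^{-2}g$ is the circular convolution of $g$ with
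$$
b_h=\frac1{2d}\sum_{k=-d}^{d-1}\chi(k/r)\exp(\mathrm i\pi kh/d).
$$
Directly, $|b_h|\le Cr/d$. The second differences of $k\mapsto\chi(k/r)$ on $\mathbb Z_{2d}$ have absolute sum at most $C/r$. Two summations by parts thus give $|b_h|\le Cd/(rh^2)$ for $1\le|h|\le d$. Splitting at $|h|=d/r$ shows that $\sum_h|b_h|\le C$, and so $\|Kg\|_1\le C$. ∎

### D.5 Proof of Corollary 4.2

The statements about the residual in Lemma B.1, together with Lemma B.3 and (10), do not use (H). They hold for every positive semidefinite covariance. Thus signGD becomes 2-periodic after at most $T/\eta+O(1)$ steps, with standard risk $O(\eta^2)$. Here the $O$-terms may depend on $\Sigma$ and the target. In particular, both points of the cycle have norm at most $dT+O(\eta)$.

**Upper bound.** In Lemma C.1, replace $G_L$ by the doubly stochastic matrix $G_L\otimes G_L$. Its eigenvalues satisfy $1-a_ka_l\ge\frac12$ when $\max\{k,l\}\ge L$, and always
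$$
1-a_ka_l\le10\big((1+\max\{k,l\})/L\big)^\alpha.
$$
For $\|w^*\|=1$, the frequencies with $\max\{k,l\}\ge L$ thus contribute at most $20\kappa L^{-\alpha}$ to $y^2=\|x\|_\Sigma^2$. As in (13), the others contribute at most $4\kappa d^{-2}L^{\alpha+2}\|g\|_1^2$. With thresholds $y_L=\sqrt{40\kappa}\,L^{-\alpha/2}$ for $L<L_*$, the dyadic stage $L$ lasts at most $CL/d$. Hence $T\le Cr/d$, and the upper limit of the ratio is at most $Cr^2$.

**Lower bound.** Again let $K=r^{-\alpha}\Sigma^+$. Its nonzero eigenvalues satisfy $\kappa^{-1}((k+1)/r)^\alpha\le\mu_{kl}\le\kappa$. Testing with $f\otimes f$ as in (14) shows that a global maximizer $g$ has value $M\ge cr^2/d^2$. The proof of Lemma C.2 gives a target $w^*=Ps$ with $\|w^*\|^2\le Cd^2/r^2$. Its residual is $(1-t)w^*$, and $\Sigma w^*$ is a positive multiple of $g$.

By the one-dimensional property (H), a nonzero row of $g$ has at least $d/2$ nonzero entries. The same holds for each column through one of these entries. So $g$ has at least $d^2/4$ nonzero entries.

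At each such entry $j$, (10) shows that signGD takes the step $\eta s_j$ for all $n\le1/\eta-O(1)$. Since $T=1$, only $O(1)$ further steps precede the cycle. The final weight at $j$ is therefore $\pm1+O(\eta)$. By (4), the lower limit of the ratio is at least $d^2/(4\|w^*\|^2)\ge cr^2$. ∎
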